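# A Short Proof for Learning Fractional-Order Dynamics from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) showed that least squares with a grid search recovers the fractional orders and the system matrix of a stable fractional-order linear system from one trajectory of length $t$. We give a short, elementary proof of their guarantees. A polynomial identity between two Grünwald–Letnikov coefficients shows that the population loss grows quadratically over the entire search region. A summable envelope for the coefficients then controls the empirical loss of all candidates at once. In dimension $n$, with grid step $\epsilon_{\max}$ and failure probability $\delta$, the squared error of the orders is $\mathcal O(\epsilon_{\max}^2+(n+\log(1/\delta))/t)$. The original separation, excitation and localization hypotheses are not needed, and the bound does not depend on the number of grid points.

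## 1 Introduction

Fractional-order models describe processes whose dependence on the past decays as a power law. A basic example is the fractional-order linear time-invariant (FOLTI) system
$$\Delta^{\boldsymbol\alpha}x_{s+1}=Ax_s+\eta_s .$$
Zhang et al. [1] estimate $(\boldsymbol\alpha,A)$ by an algorithm called *FO-GS* and prove finite-sample error bounds for it.

The analysis faces two obstacles: each residual involves the whole past, and the loss need not be convex in $\boldsymbol\alpha$. For the first, [1] bounds the impulse response by contour integration and verifies a block martingale small-ball condition. For the second, it joins an offset martingale inequality to a global and a local lower isometry bound, through a localization step and a Taylor expansion.

**Our contributions.** We replace these arguments by three short lemmas.

1. The derivatives of the fractional coefficients have a summable envelope. Uniform control of the loss therefore reduces to weighted sums of sample covariances that do not involve the candidate.
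2. Lags two and three determine the order globally, by an exact identity. No localization is needed.
3. One Gaussian moment generating function bounds all the random quantities. Stability enters only through the maximum of the transfer function on the unit disc.

The lemmas give both main theorems of [1] under fewer hypotheses. They also remove the $\operatorname{poly}(n,1/\delta)$ prefactor and the logarithmic grid factor that [1] lists as a limitation. The complete proof is Section 5 together with Appendix A. Appendix B serves only to recover the explicit constants in the appendix of [1].

## 2 Related Work

**Learning linear systems from a single trajectory.** Simchowitz et al. [2] analyze least squares by the small-ball method. For stable systems, Basu and Michailidis [3] and Jedra and Proutiere [4] treat sample covariances as quadratic forms in the noise and bound them through the spectral density or a Toeplitz norm. Our Lemma 3 follows this second approach.

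**Prediction error methods.** Dominating a family of filters by one summable sequence is classical: it is the notion of uniform stability in Ljung [5]. Campi and Weyer [6] give early finite-sample bounds for prediction error methods. Stamouli et al. [7] obtain optimal rates assuming quadratic identifiability, bounded gradients and a bound on a dependency matrix. Their theorem does not directly cover unbounded Gaussian states. Our Lemma 2 proves quadratic identifiability for FOLTI systems.

**Identification of fractional systems.** Hualde and Robinson [8] develop the asymptotic theory of least squares for fractional time series. The closest work is [1], which contains the only earlier proof of these guarantees that we know. From it we take the comparison with the nearest grid point, the product formula for the coefficients, and the splitting of the matrix error into noise and bias. It also uses the first three lags to bound the curvature *at the true order*. Our observation is that the same lags control every secant. No result of [1] is assumed below.

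## 3 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_i$ for the $i$-th unit row vector.

### 3.1 Grünwald–Letnikov Difference Operator

Let $\psi(\alpha,j)=(-1)^j\binom{\alpha}{j}$, so that
$$\sum_{j\ge0}\psi(\alpha,j)z^j=(1-z)^\alpha. \tag{1}$$
For a scalar sequence that vanishes at negative times, set $\Delta^\alpha y_s=\sum_{j\ge0}\psi(\alpha,j)y_{s-j}$. The operator $\Delta^{\boldsymbol\alpha}$ applies $\Delta^{\alpha_i}$ to coordinate $i$.

### 3.2 FOLTI System Identification

Let $\boldsymbol\alpha_\star\in(0,1)^n$, and let $A_\star\in\mathbb R^{n\times n}$ have rows $a_{i,\star}$. The states satisfy $x_s=0$ for $s\le0$ and
$$\Delta^{\boldsymbol\alpha_\star}x_{s+1}=A_\star x_s+\eta_s\quad(s\ge0),\qquad \eta_s\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2I_n). \tag{2}$$
Define the power series
$$H(z)=\operatorname{diag}\big((1-z)^{\alpha_{i,\star}}\big)-zA_\star=\sum_{m\ge0}H_mz^m,\qquad G(z)=H(z)^{-1}=\sum_{m\ge0}G_mz^m,$$
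where $H_0=G_0=I$. Equation (2) says that $H(z)\sum_sx_{s+1}z^s=\sum_s\eta_sz^s$. Hence
$$x_s=\sum_{m=0}^{s-1}G_m\eta_{s-1-m},\qquad \mathbb E\,x_sx_s^\top=\sigma^2\Gamma_s,\qquad \Gamma_s:=\sum_{m=0}^{s-1}G_mG_m^\top. \tag{3}$$

**Problem statement:** Bound, with high probability, the errors of the *FO-GS* estimates computed from $x_0,\dots,x_t$.

## 4 Main Results

### 4.1 FO-GS

As in [1], row $i$ has a search interval $\mathcal A_i=[\underline\alpha_i,\bar\alpha_i]\subset(0,1]$ containing $\alpha_{i,\star}$. It also has a grid $\mathcal A_{\epsilon,i}\subset\mathcal A_i$ of $M_i$ points, one of which, $\alpha_i^\circ$, lies within $\epsilon_i$ of $\alpha_{i,\star}$. The algorithm runs least squares at each grid point and keeps the best fit:
$$(\hat\alpha_i,\hat a_i)\in\operatorname*{arg\,min}_{\alpha\in\mathcal A_{\epsilon,i},\ a\in\mathbb R^{1\times n}}\mathcal L^{(i)}(\alpha,a),\qquad \mathcal L^{(i)}(\alpha,a)=\sum_{s=0}^{t-1}\big(\Delta^\alpha x^{(i)}_{s+1}-ax_s\big)^2. \tag{4}$$
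The rows $\hat a_i$ form $\hat A$. Put $\epsilon_{\max}=\max_i\epsilon_i$ and $\underline\alpha=\min_i\underline\alpha_i$.

### 4.2 Theoretical Guarantees

We keep the stability assumption of [1].

**Assumption 1.** $\det H(z)\ne0$ whenever $|z|\le1$.

Then $G$ is analytic in the open unit disc and continuous on its closure. Define
$$K=\max_{|z|\le1}\|G(z)\|,\qquad \Lambda=\frac{24}{\underline\alpha},\qquad \kappa=\frac{\omega^2}{1800(3+\|A_\star\|)^2},\qquad q=n\log81+\log\frac3\delta, \tag{5}$$
where $\omega=1-\max_i\max_{\alpha\in\mathcal A_i}(\alpha-\alpha_{i,\star})^2$. Since $\omega\ge\min_i\min\{\alpha_{i,\star},1-\alpha_{i,\star}\}$, both $K$ and $1/\kappa$ are bounded in terms of the system alone.

**Theorem 1.** *Let Assumption 1 hold, let $\delta\in(0,1/2)$, and suppose that*
$$t\ge256\,K^4\Lambda^4\kappa^{-2}q. \tag{6}$$
*Then, on an event of probability at least $1-\delta$,*
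$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty^2\le\frac{K^2\Lambda^2}{\kappa}\left(6\epsilon_{\max}^2+\frac{1024\,q}{\kappa t}\right). \tag{7}$$
*In particular, $\epsilon_{\max}=\mathcal O(t^{-1/2})$ gives $\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty=\mathcal O(t^{-1/2})$.*

This contains [1, Theorem 1]. Up to system-dependent constants, (6) reads $t\gtrsim\underline\alpha^{-4}(n+\log(1/\delta))$, whereas [1] assumes $t\gtrsim\underline\alpha^{-4}(n+\log(\sum_iM_i/\delta))$. The bound there is a constant times
$$\operatorname{poly}(n,1/\delta)\Big[\epsilon_{\max}^2+\frac1t\sum_i\log\frac{M_in}{\delta}+\frac1t\log\frac n\delta\Big],$$
and $\epsilon_{\max}^2+q/t$ is at most eight times the bracket.

The constant in [1] depends on the search intervals through $S_1=\max_i\sup_{\alpha\in\mathcal A_i}\sum_{j\ge1}|\partial_\alpha\psi(\alpha,j)|$. Our $\Lambda$ plays the same role. Differentiating (1) in $\alpha$ at $\alpha=\underline\alpha$ and $1-z=e^{-1/\underline\alpha}$ gives $S_1\ge1/(e\underline\alpha)$, so $\Lambda\le66S_1$.

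**Theorem 2.** *Under the same hypotheses and on the same event, every integer $1\le k\le t/2$ satisfies*
$$\|\hat A-A_\star\|\le12\sqrt{\frac{q}{t\,\lambda_{\min}(\Gamma_k)}}+3\Lambda\,\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty\sqrt{\frac{\|\Gamma_t\|}{\lambda_{\min}(\Gamma_k)}}. \tag{8}$$

This contains [1, Theorem 2]. With $\Xi_t=n\log(9n/\delta)+\log\det(\Gamma_t\Gamma_k^{-1})$ and universal constants $c,C$, that theorem assumes $t/k\ge c\,\Xi_t$ and bounds the error by
$$C\left(\sqrt{\frac{\Xi_t}{t\,\lambda_{\min}(\Gamma_k)}}+S_1\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty\sqrt{\frac{n\tilde C_G^2}{\delta\,\lambda_{\min}(\Gamma_{\lfloor k/2\rfloor})}}\right).$$
Here $\tilde C_G$ is a constant with $\|G_m\|\le\tilde C_G(m+1)^{-1-\alpha_{\min}}$, where $\alpha_{\min}=\min_i\alpha_{i,\star}$. Taking $c=1$ forces $k\le t/2$. The bound then follows from (8), because
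$$q\le3\Xi_t,\qquad \Lambda\le66S_1,\qquad \|\Gamma_t\|\le\zeta(2)\tilde C_G^2,\qquad \Gamma_{\lfloor k/2\rfloor}\preceq\Gamma_k .$$
By (9) below, the bound also holds with $K$ in place of $\tilde C_G$, so no decay estimate for $G_m$ is required.

## 5 Proofs of the Main Results

The estimator is unchanged when the trajectory is rescaled, so we take $\sigma=1$ from now on. Define the $n\times t$ matrices
$$W_t=[\eta_0,\dots,\eta_{t-1}],\qquad Y_j=[x_{1-j},\dots,x_{t-j}]\quad(j\ge1),\qquad X_t=Y_1.$$
Note that $Y_j=0$ for $j\ge t$. Let $\Sigma=\mathbb E X_tX_t^\top/t=t^{-1}\sum_{s<t}\Gamma_s$. For $1\le k\le t/2$,
$$\|Y_j\|_F\le K\|W_t\|_F,\qquad \|\Gamma_t\|\le K^2,\qquad \tfrac12I\preceq\tfrac12\Gamma_k\preceq\Sigma\preceq\Gamma_t. \tag{9}$$
The first two bounds follow from Parseval's identity, applied to $G(z)\sum_{s<t}\eta_sz^s$ and to $vG(z)$ for a row vector $v$. The last holds because $\Gamma_s$ is nondecreasing and $\Gamma_1=I$.

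### 5.1 Proof of Theorem 1: the error in $\boldsymbol\alpha_\star$

Fix a row $i$. For a candidate $(\alpha,a)\in\mathcal A_i\times\mathbb R^{1\times n}$, put $h=\alpha-\alpha_{i,\star}$ and
$$c_1=-he_i-(a-a_{i,\star}),\qquad c_j=\big(\psi(\alpha,j)-\psi(\alpha_{i,\star},j)\big)e_i\quad(j\ge2).$$
Subtracting the true dynamics gives
$$\mathcal L^{(i)}(\alpha,a)=\|e_iW_t+r\|^2,\qquad r=r(\alpha,a):=\sum_{j\ge1}c_jY_j. \tag{10}$$
We measure the candidate by two deterministic functions of $(\alpha,a)$:
$$d=\max\{|h|,\|c_1\|\},\qquad Q=\mathbb E\|r\|^2/t.$$
The following three lemmas are proved in Appendix A.

**Lemma 1 (Summable envelope).** *Let $w_j=8j^{-1-\underline\alpha/2}$ for $j\ge1$. Then $\sum_jw_j\le\Lambda$, and $|\partial_\alpha\psi(\alpha,j)|\le w_j$ on $[\underline\alpha,1]$. Consequently $\|c_j\|\le w_jd$.*

**Lemma 2 (Global curvature).** *If $t\ge6$, every candidate satisfies*
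$$\kappa d^2\le Q\le\|\Gamma_t\|\Big(\sum_j\|c_j\|\Big)^2\le K^2\Lambda^2d^2.$$

**Lemma 3 (Concentration).** *Define*
$$Z=\frac1t\sum_{j,k\ge1}w_jw_k\big\|Y_jY_k^\top-\mathbb EY_jY_k^\top\big\|,\qquad N=\frac1t\sum_{j\ge1}w_j\|W_tY_j^\top\|,\qquad \rho=\sqrt{q/t}.$$
*If $t\ge32K^2q$, then with probability at least $1-\delta$,*
$$Z\le8K^2\Lambda^2\rho,\qquad N\le4\Lambda\|\Gamma_t\|^{1/2}\rho,\qquad \tfrac1t\|W_tX_t^\top\Sigma^{-1/2}\|\le4\rho. \tag{11}$$

**Uniform isometry.** Condition (6) implies the hypotheses of Lemmas 2 and 3. We work on the event (11), where (6) also gives $Z\le\kappa/2$. Expanding $r=\sum_jc_jY_j$ and using Lemmas 1 and 2, we obtain
$$\Big|\tfrac1t\|r\|^2-Q\Big|\le Zd^2\le\tfrac12Q,\qquad \tfrac1t|\langle e_iW_t,r\rangle|\le Nd. \tag{12}$$
These bounds hold for all rows and all candidates simultaneously, since $Z$ and $N$ depend on neither.

**Comparison with the nearest grid point.** Let hats denote values at $(\hat\alpha_i,\hat a_i)$. The competitor $(\alpha_i^\circ,a_{i,\star})$ has $d\le\epsilon_{\max}$, and its loss is no smaller than that of $(\hat\alpha_i,\hat a_i)$. Expanding both losses by (10) and applying (12) gives
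$$\tfrac12\hat Q\le\tfrac32Q(\alpha_i^\circ,a_{i,\star})+2N\epsilon_{\max}+\tfrac2t|\langle e_iW_t,\hat r\rangle|. \tag{13}$$
If $\hat d>\epsilon_{\max}$, then Lemma 2 and (12) turn this into
$$\tfrac\kappa2\hat d^{\,2}\le\tfrac32K^2\Lambda^2\epsilon_{\max}^2+4N\hat d\le\tfrac32K^2\Lambda^2\epsilon_{\max}^2+\tfrac\kappa4\hat d^{\,2}+16N^2/\kappa.$$
Therefore
$$|\hat\alpha_i-\alpha_{i,\star}|^2\le\hat d^{\,2}\le6K^2\Lambda^2\epsilon_{\max}^2/\kappa+64N^2/\kappa^2. \tag{14}$$
If $\hat d\le\epsilon_{\max}$, then (14) is immediate because $K^2\Lambda^2\ge\kappa$. Substituting $N\le4K\Lambda\rho$ proves (7). ∎

### 5.2 Proof of Theorem 2: the error in $A_\star$

Let $\hat\Sigma=X_tX_t^\top/t$. Since $\|\hat\Sigma-\Sigma\|\le Z\le1/4$, (9) gives $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$. The normal equations yield
$$\hat A-A_\star=(W_t+B_t)X_t^\top(X_tX_t^\top)^{-1},\qquad B_t=\sum_{j\ge1}\operatorname{diag}\big(\psi(\hat\alpha_i,j)-\psi(\alpha_{i,\star},j)\big)Y_j.$$
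By (11), the noise term has norm at most
$$\tfrac1t\|W_tX_t^\top\Sigma^{-1/2}\|\,\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}\|\,\|\Sigma^{-1/2}\|\le8\rho\,\lambda_{\min}(\Sigma)^{-1/2}.$$
Each $Y_j$ is a shifted copy of $X_t$ padded with zeros, so $\|Y_j\|\le\|X_t\|$. By Lemma 1, the bias term has norm at most
$$\Lambda\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty\frac{\|X_t\|}{\sigma_{\min}(X_t)}\le\Lambda\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty\sqrt{\frac{3\|\Sigma\|}{\lambda_{\min}(\Sigma)}}.$$
Now (8) follows from $\frac12\Gamma_k\preceq\Sigma\preceq\Gamma_t$. ∎

## 6 Conclusion

The guarantees for *FO-GS* follow from two properties of the Grünwald–Letnikov coefficients: three lags identify the parameters, and all lags obey one summable Lipschitz bound. The proof never counts grid points. It therefore also applies to exact minimization over $\mathcal A_i$, with $\epsilon_{\max}=0$.

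**Limitations and future work.** We have not optimized the constants, and we do not claim that the system-dependent factor in (6) is smaller than that of [1] for every system. The argument needs $K<\infty$, so it does not cover marginally stable systems.

## References

[1] X. Zhang, Z. Zhang, Z. Zhao, S. Tu, G. Qu, Y. Nakahira, and P. Bogdan. Learning fractional-order dynamics from a single trajectory. arXiv:2609.18127, 2026.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.

[3] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43(4):1535–1567, 2015.

[4] Y. Jedra and A. Proutiere. Finite-time identification of stable linear systems: Optimality of the least-squares estimator. arXiv:2003.07937, 2020.

[5] L. Ljung. *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

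[6] M. C. Campi and E. Weyer. Finite sample properties of system identification methods. *IEEE Transactions on Automatic Control*, 47(8):1329–1334, 2002.

[7] C. Stamouli, I. Ziemann, and G. J. Pappas. Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937, 2024.

[8] J. Hualde and P. M. Robinson. Gaussian pseudo-maximum likelihood estimation of fractional time series models. *Annals of Statistics*, 39(6), 2011.

[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

The case $j=1$ is clear, since $\psi(\alpha,1)=-\alpha$. For $j\ge2$,
$$\psi(\alpha,j)=-\frac{\alpha(1-\alpha)}{j}P_j(\alpha),\qquad P_j(\alpha)=\prod_{m=2}^{j-1}\Big(1-\frac\alpha m\Big). \tag{15}$$
From $\log(j/2)\le\sum_{m=2}^{j-1}1/m\le\log j$ we get
$$P_j\le2j^{-\alpha},\qquad |P_j'|=P_j\sum_{m=2}^{j-1}\frac1{m-\alpha}\le2P_j\log j.$$
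Since $1+2y\le4e^{y/2}$, it follows that
$$|\partial_\alpha\psi(\alpha,j)|\le2j^{-1-\alpha}(1+2\alpha\log j)\le8j^{-1-\alpha/2}\le w_j.$$
Finally, $\sum_jw_j\le8(1+2/\underline\alpha)\le\Lambda$. ∎

### A.2 Proof of Lemma 2

The upper bounds follow from the triangle inequality in $L^2$, the estimate $\mathbb E\|c_jY_j\|^2\le t\|\Gamma_t\|\|c_j\|^2$, Lemma 1 and (9).

For the lower bound, write $c(z)=\sum_{j\ge1}c_jz^j$ and $f(z)=c(z)G(z)=\sum_{\ell\ge1}f_\ell z^\ell$. By (3), the entry of $r$ at time $s\in\{0,\dots,t-1\}$ is $\sum_{\ell=1}^sf_\ell\eta_{s-\ell}$. Thus
$$Q=\sum_{\ell=1}^{t-1}\Big(1-\frac\ell t\Big)\|f_\ell\|^2\ge\tfrac12\|(f_1,f_2,f_3)\|^2. \tag{16}$$
The relation $c=fH$ gives
$$(c_1,c_2,c_3)=(f_1,f_2,f_3)+(0,f_1H_1,f_2H_1)+(0,0,f_1H_2). \tag{17}$$
Since $\|H_1\|\le1+\|A_\star\|$ and $\|H_2\|\le1$, we obtain
$$\|(c_1,c_2,c_3)\|^2\le2(3+\|A_\star\|)^2Q.$$

It remains to show that $\|(c_1,c_2,c_3)\|\ge\omega d/30$. With $\beta=\alpha_{i,\star}$, we have $c_2=hp_2e_i$ and $c_3=hp_3e_i$, where
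$$p_2=\frac{\alpha+\beta-1}{2},\qquad p_3=-\frac{\alpha^2+\alpha\beta+\beta^2-3\alpha-3\beta+2}{6}.$$
Direct expansion verifies the identity
$$24p_3-12p_2(1-p_2)=1-(\alpha-\beta)^2. \tag{18}$$
As $|p_2|\le1/2$, it implies $\omega\le24|p_3|+18|p_2|\le30(p_2^2+p_3^2)^{1/2}$. Hence
$$\|(c_1,c_2,c_3)\|^2\ge\|c_1\|^2+\omega^2h^2/900\ge\omega^2d^2/900.\qquad ∎$$

### A.3 Proof of Lemma 3

Stack the entries of $W_t$ into a standard Gaussian vector $\xi$. Let $U,V$ be $n\times t$ matrices, linear in $\xi$, such that $\|U\|_F\|V\|_F\le g\|\xi\|^2$ for all $\xi$. Put $E=UV^\top-\mathbb EUV^\top$.

For unit row vectors $u,v$, we have $uEv^\top=\xi^\top M\xi-\operatorname{tr}M$, where $M$ is symmetric, $\|M\|\le g$ and $\operatorname{rank}M\le2t$. Suppose that its variance $2\|M\|_F^2$ is at most $t\nu^2$ for all such $u,v$. The choice $\nu=2g$ is always valid. If $m_l$ are the eigenvalues of $M$ and $0<\lambda\le1/(4g)$, then
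$$\log\mathbb Ee^{\lambda uEv^\top}=\sum_l\Big(-\lambda m_l-\tfrac12\log(1-2\lambda m_l)\Big)\le2\lambda^2\sum_lm_l^2\le\lambda^2t\nu^2.$$

The unit sphere in $\mathbb R^n$ has a $1/4$-net with at most $9^n$ points [9, Section 4.2]. Approximating the top singular vectors of $E$ shows that $\|E\|\le2\max uEv^\top$, with $u,v$ ranging over the net. Therefore
$$\mathbb Ee^{\lambda\|E\|/2}\le81^ne^{\lambda^2t\nu^2}.$$
By convexity, the same bound holds with $\|E\|$ replaced by any convex combination $F$ of such norms with common $g$ and $\nu$. No independence is needed here. If $t\nu^2\ge16g^2q$, we may take $\lambda=\rho/\nu$, and Markov's inequality gives
$$\mathbb P(F/t>4\nu\rho)\le81^ne^{-q}=\delta/3.$$

We apply this three times, reading $g$ from (9):

| $(U,V)$ | weights proportional to | $g$ | $\nu$ |
|---|---|---|---|
| $(Y_j,Y_k)$ | $w_jw_k$ | $K^2$ | $2K^2$ |
| $(W_t,Y_j)$ | $w_j$ | $K$ | $\lVert\Gamma_t\rVert^{1/2}$ |
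| $(W_t,\Sigma^{-1/2}X_t)$ | one term | $\sqrt2K$ | $1$ |

In the last two cases, $\eta_s$ is independent of the earlier noise and of the columns of $V$ up to time $s$. The $t$ summands of $uW_tV^\top v^\top$ are thus centered and uncorrelated, with total variance $\mathbb E\|vV\|^2\le t\nu^2$. In all three cases, $t\ge32K^2q$ implies $t\nu^2\ge16g^2q$. A union bound over the three events proves (11). ∎

## Appendix B: Recovering the Explicit Constants

Theorem 3 of [1] restates the order bound in terms of a local curvature and a separation gap. We show that this form also holds on the event (11). Nothing here is needed for Theorems 1 and 2. We keep $\sigma=1$, as the statement is invariant under rescaling.

Let $T=S_1^2\|\Gamma_t\|$. For each row, define
$$\mu_i=\min_v\frac1t\,\mathbb E\Big\|\sum_{j\ge1}\partial_\alpha\psi(\alpha_{i,\star},j)e_iY_j-vX_t\Big\|^2,\qquad \mathfrak Z_i=\sum_{j\ge1}\frac{(1+\log j)^2}{j^{1+\alpha_{i,\star}/2}},$$
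$$\tau_i=\min\Big\{\frac{\alpha_{i,\star}}2,\ \frac{\sqrt{\mu_i}}{8\mathfrak Z_i\|\Gamma_t\|^{1/2}}\Big\}.$$
Put $\mu=\min_i\mu_i$. Let $\gamma'$ be the infimum of $Q(\alpha,a)$ over all rows $i$, all $a$, and all grid points with $|\alpha-\alpha_{i,\star}|>\tau_i$.

**Theorem 3.** *There is a universal constant $C_0$ with the following property. Under the hypotheses of Theorem 1, let $0<\theta\le\min\{1,\mu/(16T)\}$ and $b=7T\epsilon_{\max}^2+C_0q/(\theta t)$. If $\theta T+b<\gamma'$, then $\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_\star\|_\infty^2\le2b/\mu$ on the event (11).*

*Proof.* Write $h=\hat\alpha_i-\alpha_{i,\star}$ and $v=\hat a_i-a_{i,\star}$, so that $\hat r=r(\hat\alpha_i,a_{i,\star})-vX_t$. Lemma 2 gives $Q(\alpha,a_{i,\star})\le T(\alpha-\alpha_{i,\star})^2$. The triangle inequality in $L^2$, applied at each fixed candidate, then gives $\|v\Sigma^{1/2}\|\le\hat Q^{1/2}+\sqrt T|h|$. By (11) and (12),
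$$\tfrac1t|\langle e_iW_t,\hat r\rangle|\le N|h|+4\rho\big(\hat Q^{1/2}+\sqrt T|h|\big),\qquad N\le264\rho\sqrt T.$$
Insert this in (13), use $8\rho\hat Q^{1/2}\le\hat Q/4+64\rho^2$, and apply the AM–GM inequality:
$$\hat Q\le6T\epsilon_{\max}^2+2144\rho\sqrt T(\epsilon_{\max}+|h|)+256\rho^2\le\theta Th^2+b.$$
Thus $\hat Q<\gamma'$, and so $|h|\le\tau_i$.

In (15) we have $|P_j''|\le4P_j\log^2j$, whence $|\partial_\alpha^2\psi(\alpha,j)|\le4(1+\log j)^2j^{-1-\alpha}$. Taylor's theorem now yields
$$\hat Q^{1/2}\ge|h|\sqrt{\mu_i}-2h^2\mathfrak Z_i\|\Gamma_t\|^{1/2}\ge\tfrac34|h|\sqrt{\mu_i}.$$
Hence $\frac9{16}\mu h^2\le\frac1{16}\mu h^2+b$, which is the claim. ∎

To deduce [1, Theorem 3], we compare its three ingredients with ours.

**The gap.** The gap $\gamma$ of [1] uses the radius $\sqrt{\mu_{i,\mathrm{lb}}}/(2K_i)$, where
$$2K_i=\tfrac{9e}2\sqrt{\zeta(2)}\,\tilde C_G\mathfrak Z_i\ge8\mathfrak Z_i\|\Gamma_t\|^{1/2}\ge\frac{16}{\alpha_{i,\star}},\qquad \mu_{i,\mathrm{lb}}=\frac{p_2^2+p_3^2}{2C_{\mathrm{der}}}\le1.$$
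Here $p_2,p_3$ are evaluated at $\alpha=\beta=\alpha_{i,\star}$, and
$$C_{\mathrm{der}}=\max\big\{2\|G_1\|^2+3(\|G_2\|+\|G_1\|^2)^2,\ 2+3\|G_1\|^2,\ 3\big\}.$$
Since $H_1=-G_1$ and $H_2=G_1^2-G_2$, (17) and Cauchy–Schwarz give $\|(c_2,c_3)\|^2\le C_{\mathrm{der}}\|(f_1,f_2,f_3)\|^2$ for any coefficients $c_j$. Applying this and (16) to the filter that defines $\mu_i$ shows that $\mu_{i,\mathrm{lb}}\le\mu_i$. The radius of [1] is therefore at most $\tau_i$. Its gap is the infimum, outside that radius, of $\min_aQ(\alpha,a)-\min_aQ(\alpha_i^\circ,a)$. Hence $\gamma\le\gamma'$.

**The constants.** The hypotheses of [1, Theorem 3] imply $\theta\le\min\{1/2,\mu/(576T)\}$ and
$$18\theta T+27T\epsilon_{\max}^2+36C^2\Xi_t/(\theta t)<\gamma/2.$$
Its error bound is at least $\mu^{-1}\big[288T\epsilon_{\max}^2+768C^2\Xi_t/(\theta t)\big]$. Choose its universal constant $C$ with $12C^2\ge C_0$. Since $q\le3\Xi_t$, we get $\theta T+b<\gamma'$, and that error bound is at least $2b/\mu$.

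**The sample size.** The appendix of [1] writes $\alpha_{\min}^{-4}$ in place of $\underline\alpha^{-4}$, with a hidden constant containing $S_1^2$. Our proofs use only three properties of the weights:
$$w_1\ge1,\qquad \sum_jw_j\le\Lambda,\qquad |\psi(\alpha,j)-\psi(\alpha_{i,\star},j)|\le w_j|\alpha-\alpha_{i,\star}|.$$
The first and third also hold for
$$w_j'=8j^{-1-\alpha_{\min}/4}+\frac2{\alpha_{\min}}\sup_{\underline\alpha\le\alpha\le1}|\psi(\alpha,j)|.$$
Indeed, the first term covers $\alpha\ge\alpha_{\min}/2$ by Section A.1. The second covers smaller $\alpha$, because then $|\alpha-\alpha_{i,\star}|\ge\alpha_{\min}/2$ and both coefficients are nonpositive.

By (15), $|\psi(\alpha,j)|\le2\alpha j^{-1-\alpha}$. Each dyadic range $\alpha\in[y,2y]$ with $y\le1$ thus contributes at most $4y(1+1/y)\le8$ to the sum of the suprema. It follows that $\sum_jw_j'\le56\,\alpha_{\min}^{-1}\log_2(2/\underline\alpha)$. Taking whichever family of weights has the smaller bound keeps $\Lambda\le66S_1$ and gives $\Lambda^4\lesssim\alpha_{\min}^{-4}S_1^2$ in (6), as required.
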